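# TOTALLY DUAL INTEGRAL FACET SYSTEMS: REALIZABILITY IS DECIDABLE FOR SIMPLE POLYTOPES AND UNDECIDABLE IN GENERAL

Claude

*Autonomous unpublished manuscript*

Call a polytope *TDI-realizable* if it is combinatorially equivalent to a full dimensional polytope defined by a totally dual integral system with an integral matrix and one inequality per facet. For a simple polytope this means having a smooth (Delzant) realization. It is shown that a simple TDI-realizable polytope with $m$ facets has such a realization in which all numbers are integers of absolute value at most $2^{(4m)^{2m}}$. Hence the existence of a smooth realization is decidable. For arbitrary rational polytopes, TDI-realizability is shown to be undecidable, so no computable bound exists. Both proofs are built from operations that preserve total dual integrality.

*Total dual integrality, smooth polytopes, Hilbert bases, Hilbert's tenth problem*

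## 1. Introduction

A rational system $Ax\le b$ is *totally dual integral* (TDI) if, for every integral $g$, the minimum of $yb$ subject to $yA=g$, $y\ge0$ is attained by an integral $y$ whenever it is finite. When $b$ is integral, such a system gives a min-max theorem with integral solutions on both sides (Edmonds and Giles [5]). Every rational polyhedron is defined by a TDI system with $A$ integral (Giles and Pulleyblank [7]). In the full dimensional case there is a unique minimal one (Schrijver [14]), its *Schrijver system*. The min-max theorem is simplest when this system contains nothing but the facets.

By a *facet system* we mean a system that defines a full dimensional polytope and has exactly one inequality per facet. The *active set* of a point of the polytope consists of the inequalities that it satisfies with equality. Two facet systems are *equivalent* if, with their rows suitably numbered, they have the same active sets. This says that the polytopes are combinatorially equivalent. A polytope is *TDI-realizable* if it is combinatorially equivalent to one that has a TDI facet system with an integral matrix.

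For a simple polytope, an integral facet system is TDI iff the active rows at each vertex have determinant $\pm1$. Such polytopes are called *smooth*, and they correspond to smooth projective toric varieties. Which simple polytopes have smooth realizations is an old question. In dimension $n$, Kleinschmidt [9] settled the case of $n+2$ facets, and Gretenkort, Kleinschmidt and Sturmfels [8] found simple polytopes with no smooth realization. Classifications are known for $n+3$ facets (Batyrev [1]) and $n+4$ facets (Choi, Jang and Vallée [2]). For dimension three see Delaunay [4] and the recent paper [18].

To our knowledge, no decision procedure was known in general. The conditions are polynomial equations in integer unknowns, and their solutions are unbounded even up to unimodular transformations. For example, $\{0\le x_1\le1,\ 0\le x_2\le 1+cx_1\}$ is smooth for every positive integer $c$.

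Cook [3] studied the effect of standard operations on total dual integrality. Here we use operations that also control the active sets, and they settle the decision problem in both of its forms. Section 2 gives an operation that removes large coefficients from the system of a smooth polytope. It yields an explicit bound in terms of the number of facets, so TDI-realizability of simple polytopes is decidable (Theorem 2.4). Section 3 gives operations that record a Diophantine equation in the active sets of a nonsimple polytope, so TDI-realizability of arbitrary rational polytopes is undecidable (Theorem 3.6).

The second construction uses von Staudt's encoding of arithmetic, as does Mnëv's universality theorem [11]. Sturmfels [17] showed that deciding whether a face lattice has a rational realization is equivalent to Hilbert's tenth problem over the rationals, for which a negative solution has been announced [12]. Our question is different, since a rational realization is part of the input, and we need only Matiyasevich's theorem [10].

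A finite set of integer vectors is a *Hilbert basis* if its nonnegative integer combinations include all integer points of its cone. We use the following standard fact [15, Theorem 22.5].

**Lemma 1.1.** *A feasible system with an integral matrix is TDI iff the rows in each active set form a Hilbert basis.*

## 2. Operations that reduce coefficients

In this section $Ax\le b$ is a TDI facet system of a simple polytope $P\subseteq\mathbb R^n$, with integral rows $a_1,\dots,a_m$. Thus $m>n$. Put $h(g)=\max\{gx:x\in P\}$, and let $1_S$ denote the incidence vector of a set $S$ of rows.

Call $S$ a *conflict* if it is contained in no active set. Every integral $g$ has a unique expression $g=y(g)A$ in which $y(g)\ge0$ and the support of $y(g)$ is not a conflict. The vector $y(g)$ is integral, and $y(g)b=h(g)$. For a conflict $S$, put $y^S=y(1_SA)$. Then
$$y^SA=1_SA,\qquad y^Sb<1_Sb. \tag{1}$$

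### 2.1. Replacing the system

For minimal conflicts, the relations (1) are Batyrev's primitive relations [1]. Their use as a test for total dual integrality is known; see O'Shea and Sebő [13]. The following form of the test also determines the active sets.

**Proposition 2.1.** *Let $A'$ be an integral $m\times n$ matrix and $b'$ a positive rational vector. Suppose that*

(i) *every integer vector is a nonnegative integer combination of the rows of $A'$;*

(ii) *for each conflict $S$ of $P$ there is an integral $y\ge0$ with $yA'=1_SA'$ and $yb'<1_Sb'$.*

*Then $A'x\le b'$ is a TDI facet system equivalent to $Ax\le b$.*

**Proof.** By (i) the system defines a polytope $P'$, and the origin is an interior point. By (ii) no active set of $P'$ contains a conflict of $P$. So each vertex of $P'$ has exactly $n$ active rows, and these form the active set of a vertex of $P$.

Let $B$ be such a set and let $i\in B$. The edge of $P'$ obtained by relaxing row $i$ ends at a second vertex. Its active set must be that of the only other vertex of $P$ at which $B\setminus\{i\}$ is active. The graph of $P$ is connected, so every vertex of $P$ occurs in this way. Hence $A'x\le b'$ is a facet system with the same active sets as $Ax\le b$.

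Given an integral $g$, choose an integral $y\ge0$ with $yA'=g$ and $yb'$ as small as possible. By (ii) the support of $y$ is not a conflict, so $y$ is an optimal dual solution by complementary slackness. □

### 2.2. Restricting to the nearest inequalities

Call the system *centred* if the centroid of $P$ is the origin. In that case $b>0$ and, by the classical inclusion $-P\subseteq nP$,
$$h(-g)\le n\,h(g)\quad\text{for all } g. \tag{2}$$

**Proposition 2.2.** *Let the system be centred and let $\sigma>0$. Suppose that $b_i\le\sigma$ for $i\in L$ and $b_i>m\sigma$ for $i\notin L$. Let $W$ be the linear span of the rows in $L$. Then $y(u)$ is supported on $L$ for every integral $u\in W$.*

**Proof.** An integral $y\ge0$ with $yb\le m\sigma$ is supported on $L$. By (2) this applies to $y(-a_i)$ for $i\in L$, so the rows in $L$ generate $W$ as a cone.

Among the vectors $z\ge0$ supported on $L$ with $zA=u$, choose one minimizing $zb$, and let $S$ be its support. If $S$ were a conflict, then $y^S$ would be supported on $L$ by (1), and $z-\varepsilon(1_S-y^S)$ would be a better choice for small $\varepsilon>0$. So $z=y(u)$. □

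### 2.3. Closing a gap

Call a system *$(k,\rho)$-balanced* if it is centred and at least $k$ of its right-hand sides are at least $1/\rho$ times the largest one. The next operation increases $k$. It first changes the distant rows by vectors of $W$ and then moves them inward.

**Proposition 2.3.** *If $Ax\le b$ is $(k,\rho)$-balanced, where $1\le k<m$ and $\rho\ge1$, then there is an equivalent TDI facet system with an integral matrix that is $(k+1,(m\rho)^{10m^2})$-balanced.*

**Proof.** Let $H$ index the $k$ largest right-hand sides and let $L$ index the others. Scale $b$ so that $\max\{b_i:i\in L\}=1$. If $b_j\le m$ for some $j\in H$, the given system will do. Otherwise Proposition 2.2 applies with $\sigma=1$.

Put $\|u\|=\max\{h(u),h(-u)\}$. This is a norm, and $h(u)\le\|u\|\le nh(u)$. Let $\mathcal R\subseteq\mathbb Z^H$ consist of the vectors
$$r^S=(1_S-y^S)_H\quad(S\text{ a conflict}),\qquad r^j=(1_{\{j\}}+y(-a_j))_H\quad(j\in H).$$
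Each $r\in\mathcal R$ satisfies $rA_H\in W$. By (1) and (2), its entries have absolute value at most $m\rho$. Put
$$D=(m^3\rho)^m,\qquad C=2m^3D.$$

*Changing the matrix.* Let $R_i$ be the linear span of $\{r\in\mathcal R:\|rA_H\|\le C^i\}$. These spaces are nested and have dimension less than $m$. So we can fix $i$ with $0\le i<m$ and $R_i=R_{i+1}$.

Choose a basis $r_1,\dots,r_p$ of $R_i$ from the set that defines it. Extend this by members of $\mathcal R$ to a basis $r_1,\dots,r_q$ of the span of $\mathcal R$. For each $t\le q$, let $e_t$ be an integer point of $[0,1]r_1+\dots+[0,1]r_t$ whose coefficient of $r_t$ is positive and as small as possible. Then $e_1,\dots,e_q$ is a lattice basis for the integer points in the span of $\mathcal R$, and it extends to a basis of $\mathbb Z^H$.

Define a homomorphism $\varphi:\mathbb Z^H\to W\cap\mathbb Z^n$ by $\varphi(e_t)=e_tA_H$ for $p<t\le q$, and $\varphi=0$ on the other basis vectors. Let $A'$ have rows
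$$a'_j=a_j-\varphi(1_{\{j\}})\quad(j\in H),\qquad a'_j=a_j\quad(j\in L).$$

The entries of each $e_t$ have absolute value at most $m^2\rho$. By Cramer's rule, each $r\in\mathcal R$ is $\sum_t\lambda_te_t$ with $|\lambda_t|\le D$. Also $rA'_H=\sum_{t\le p}\lambda_te_tA_H$. Hence, for $r\in\mathcal R$,
$$\|rA'_H\|\le m^2DC^i,\qquad\text{and}\qquad rA'_H=rA_H\ \text{ if } r\in R_i. \tag{3}$$

For integral $g$, the difference $g-y(g)A'$ is an integer point of $W$. So Proposition 2.2 shows that $A'$ satisfies condition (i) of Proposition 2.1.

For a conflict $S$, consider the two integer points of $W$
$$u^S=r^SA_H+1_{S\cap L}A,\qquad v^S=r^SA'_H+1_{S\cap L}A.$$
We have $u^S=y^S_LA_L$, and so $h(u^S)=y^S_Lb_L$. We claim that
$$h(v^S)\le h(u^S). \tag{4}$$
If $r^S\in R_i$, the two points are equal. Otherwise $r^S\notin R_{i+1}$, so $\|r^SA_H\|>C^{i+1}$. Using (3),
$$h(u^S)\ge\frac{C^{i+1}-mn}{n}\ge 2m^2DC^i-m\ge m^2DC^i+m\ge h(v^S).$$

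*Changing the right-hand sides.* We keep $b'_L=b_L$. Let $y$ agree with $y^S$ on $H$ and with $y(v^S)$ on $L$. By Proposition 2.2, $yA'=1_SA'$. The inequality $yb'<1_Sb'$ reads
$$r^Sb'_H>\tau^S,\qquad\text{where }\ \tau^S=h(v^S)-1_{S\cap L}b. \tag{5}$$
By (1) and (4), the choice $b'_H=b_H$ satisfies (5) for every conflict. By (3), $|\tau^S|\le C^m$.

The polyhedron $\{\beta\in\mathbb R^H:\beta\ge1,\ r^S\beta\ge\tau^S\text{ for all }S\}$ is therefore nonempty. By Cramer's rule it has a vertex with coordinates at most $DC^m$. Moving a short distance from this vertex towards $b_H$ gives a rational $b'_H$ that satisfies (5) and
$$1\le b'_j\le2DC^m\qquad(j\in H).$$
By Proposition 2.1, $A'x\le b'$ is an equivalent TDI facet system. Let $P'$ be its polytope.

*Centring.* Let $\omega_j$ be the largest slack of row $j$ on $P'$. By Proposition 2.2, $ux\le h(u)$ for $x\in P'$ and integral $u\in W$. Thus $\omega_j\le n+1$ for $j\in L$. For $j\in H$, the vector $r^j$ is nonnegative and its $j$th entry is at least 1. So
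$$\omega_j\le\max_{x\in P'}r^j(b'_H-A'_Hx)\le 2m^2\rho DC^m+C^m\le3m^2\rho DC^m.$$

On the other hand, $\omega_j\ge b'_j\ge1$ for all rows in $H$ and for one row in $L$. The slack of row $j$ at the centroid of $P'$ lies between $\omega_j/m$ and $\omega_j$. After translation the system is therefore $(k+1,\rho')$-balanced, where
$$\rho'=3m^3\rho DC^m\le C^{m+2}\le(m\rho)^{10m^2}.\qquad\square$$

### 2.4. Bounding all coefficients

**Theorem 2.4.** *If a simple polytope with $m$ facets is TDI-realizable, then it is realized by a TDI facet system whose coefficients and right-hand sides are integers of absolute value at most $2^{(4m)^{2m}}$. Consequently there is an algorithm that decides whether a given simple polytope is combinatorially equivalent to a smooth one.*

**Proof.** A centred system is $(1,1)$-balanced. Applying Proposition 2.3 $m-1$ times gives an $(m,\rho)$-balanced system $Ax\le b$ with
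$$m\rho\le m^{(11m^2)^{m-1}}.$$

Suppose that $n$ of its rows have determinant $\delta\ne0$. Their half-open parallelepiped contains $|\delta|$ integer points $g$. Each has $h(g)\le n\max_jb_j$, so the entries of $y(g)$ are at most $n\rho$. Since $y(g)$ determines $g$, we get $|\delta|\le(n\rho+1)^m\le(m\rho)^m$.

Apply the unimodular transformation that turns the active rows at one vertex into the identity matrix. This preserves total dual integrality [3, Section 2.6]. Every entry of the new matrix is, up to sign, an $n\times n$ subdeterminant, so it has absolute value at most $(m\rho)^m$.

It remains to choose the right-hand side. The conditions $\beta\ge1$ and $(1_S-y^S)\beta\ge1$, for all conflicts $S$, are satisfied by a multiple of $b$. Their coefficients have absolute value at most $m\rho$. Take a vertex solution and multiply it by the absolute value of its basis determinant. This gives an integral solution with entries at most $m!(m\rho)^m\le(m\rho)^{2m}$, which may replace $b$ by Proposition 2.1. Finally, $(m\rho)^{2m}\le2^{(4m)^{2m}}$.

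The algorithm examines the finitely many systems within this bound. □

The same search lists all combinatorial types of smooth polytopes with $m$ facets. We do not know whether doubly exponential coefficients are ever needed. The proof does not cover unbounded polyhedra, or complete fans that do not come from polytopes.

## 3. Operations that record equations

In this section an inequality is identified with its *slack*, an affine function that is required to be nonnegative.

### 3.1. Adding variables

**Proposition 3.1.** *Let $Ax\le b$ be a TDI system defining a polytope $P$. Add variables $u$ and rows $Bx+Cu\le d$, with $B$ and $C$ integral. Suppose that there is a family $\mathcal J$ of sets of new rows such that*

(i) *each integer vector is a nonnegative integer combination of the rows of $C_J$ for some $J\in\mathcal J$;*

(ii) *for each $x\in P$ and $J\in\mathcal J$, some feasible $(x,u)$ makes all rows of $J$ active.*

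*Then the enlarged system is TDI.*

**Proof.** Given an integral objective $(g,g')$, write $g'=y'C$ as in (i), with $y'$ supported on $J$. Take an optimal point $x\in P$ and an integral optimal dual solution $y$ for the objective $g-y'B$. The point given by (ii) and the vector $(y,y')$ satisfy complementary slackness. □

### 3.2. Passing to an equivalent system

Let $P$ and $\tilde P$ have equivalent facet systems, and let $\tilde s$ be the slack of $\tilde P$ corresponding to the slack $s$ of $P$. Each point of $P$ has a *counterpart* in $\tilde P$, meaning a point with the same active set.

**Proposition 3.2.** *Let $M\subset N$ be active sets of $P$, with $M$ possibly empty. Suppose that, modulo the span of $M$, the slacks in $N\setminus M$ satisfy exactly one linear relation up to a scalar factor, and that all its coefficients are nonzero. Then the same holds in $\tilde P$, with a relation having the same signs.*

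**Proof.** The rank of an active set is the codimension of its face, which is the same in both polytopes. So $\tilde P$ also has exactly one relation.

Both signs occur in the relation for $P$, as is seen at a point with active set $M$. Let $s$ and $t$ have coefficients of opposite signs. From a point with active set $N$ we can move within $P$ so that $s$ and $t$ become positive while the rest of $N$ stays zero. Evaluating at a counterpart shows that the coefficients of $\tilde s$ and $\tilde t$ have opposite signs or are both zero. This holds for every such pair, and the result follows. □

### 3.3. Recording linear relations

Let $Q$ be a rational polytope, given by a facet system, that has the origin as a vertex. Let $M$ be the active set of the origin.

A *diagram* consists of finitely many *labels* and *tests*. Each label has a nonempty subset of $M$ as its *support*. A test is a pair $(F,G)$ of disjoint nonempty sets of labels. A *solution* assigns to each label a function $p$, which is a positive rational combination of the slacks in its support, and assigns to each test positive rationals $\alpha_p$ such that
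$$\sum_{p\in F}\alpha_pp=\sum_{p\in G}\alpha_pp. \tag{6}$$
We use the same letter for a label and its function. The numbers $\alpha_p$ may vary from test to test.

From a solution we build a polytope $\hat Q$ in three steps. First add variables $w_0$ and $w_p$, one for each label, all restricted to $[0,1]$. Next, for each label add a variable $x_p$ with the two slacks
$$p'=x_p,\qquad p''=p+w_p-x_p.$$
Finally, for each test put
$$\mu=\sum_F\alpha_pp'+\sum_G\alpha_pw_p,\qquad \mu'=\sum_F\alpha_pp'',$$
$$\nu=\sum_G\alpha_pp'+\sum_F\alpha_pw_p,\qquad \nu'=\sum_G\alpha_pp''.$$
By (6), $\mu+\mu'=\nu+\nu'$. Call this function $E$. Add two variables $\xi,\eta$ for the test, with the six slacks
$$X=\xi,\qquad T=\eta,\qquad T'=\eta-\xi+\mu,$$
$$X'=E-\xi,\qquad U=E+w_0-\eta,\qquad U'=E+w_0-\eta+\xi-\nu.$$

For fixed values of the earlier variables these define a possibly degenerate hexagon. In the cyclic order listed, consecutive normals form lattice bases whose cones cover the plane. With $K=\mu+\nu'+w_0$, the slacks at the six corresponding corners are as follows.

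| $X$ | $T$ | $T'$ | $X'$ | $U$ | $U'$ |
|---|---|---|---|---|---|
| $0$ | $0$ | $\mu$ | $E$ | $E+w_0$ | $\nu'+w_0$ |
| $\mu$ | $0$ | $0$ | $\mu'$ | $E+w_0$ | $K$ |
| $E$ | $\mu'$ | $0$ | $0$ | $\mu+w_0$ | $K$ |
| $E$ | $E+w_0$ | $\mu+w_0$ | $0$ | $0$ | $\nu'$ |
| $\nu$ | $E+w_0$ | $K$ | $\nu'$ | $0$ | $0$ |
| $0$ | $\nu'+w_0$ | $K$ | $E$ | $\nu$ | $0$ |

All six corners are feasible, so the hexagon is their convex hull. It has a point with all six slacks positive whenever $E>0$ and $K>0$. Note that $E>0$ if all slacks in $M$ are positive, or if $w_p>0$ for some label of the test.

**Proposition 3.3.** *The system for $\hat Q$ is a facet system. Its active sets depend only on the active sets of $Q$ and on the diagram, and they include every active set of $Q$. If the system for $Q$ is TDI with an integral matrix, and all coefficients in the solution are integers, then the system for $\hat Q$ is TDI with an integral matrix.*

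**Proof.** Each length $p+w_p$, and each nonzero entry of the table, is a positive combination of a prescribed set of earlier slacks. So at each step the old active set determines which new active sets lie over it.

Over any point of $Q$, take all $w$'s equal to $1/2$. Then all the added slacks can be made positive, so every active set of $Q$ is one of $\hat Q$.

If a single slack outside the hexagons vanishes, every length $p+w_p$ and every $E$ and $K$ is still positive. So that slack can vanish alone. If none vanishes, each hexagon has six distinct edges. Thus each slack defines its own facet.

The last assertion follows by applying Proposition 3.1 to each interval and each hexagon in turn. □

**Proposition 3.4.** *Let $\tilde P$ have a facet system equivalent to that of $\hat Q$. Then there are functions $\tilde p$ in the span of $\tilde M$ that satisfy a relation (6), with positive real coefficients, for every test. If the support of $p$ is a single slack $s$, then $\tilde p$ is a positive multiple of $\tilde s$.*

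**Proof.** Both $M$ and $M\cup\{w_p,p',p''\}$ are active sets of $\hat Q$. For the second, take all other $w$'s equal to $1/2$ and recall that each test has at least two labels. Modulo $M$, the only relation among the three extra slacks is $p'+p''=w_p$. By Proposition 3.2, we can rescale the three corresponding slacks of $\tilde P$ by positive factors so that
$$\tilde p:=\tilde p'+\tilde p''-\tilde w_p$$
lies in the span of $\tilde M$.

If the support of $p$ is $\{s\}$, then $\{s,w_p,p',p''\}$ is also an active set. Proposition 3.2, with the empty set as the smaller set, gives a relation on it. By uniqueness modulo $\tilde M$, this relation says that $\tilde p$ is a positive multiple of $\tilde s$.

Now fix a test. In $\hat Q$ we have
$$\begin{aligned}X+T'-T&=\mu,&\qquad X'+T-T'&=\mu',\\ X+U-U'&=\nu,&\qquad X'+U'-U&=\nu'.\end{aligned} \tag{7}$$
Expand the right-hand sides according to their definitions. The slacks occurring in any one of these relations form an active set. To see this, make the slacks on its right vanish, keep the other slacks outside the hexagons positive, and take the appropriate corner from the table and interior points of the other hexagons. The slacks in this set satisfy no further relation. By Proposition 3.2, $\tilde P$ has four relations with the same supports and signs as (7).

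There is a point of $\hat Q$ at which $M$ and all $w_p$ vanish, $w_0>0$, $\xi=0$ and $\eta=w_0/2$. There $T,T',U,U'$ are positive and all other slacks in (7) vanish. Evaluation at a counterpart shows that the $\tilde T,\tilde T'$ parts of the first two relations are negative multiples of each other. The same holds for the $\tilde U,\tilde U'$ parts of the last two. Cancelling these parts gives
$$a\tilde X+a'\tilde X'=\Phi,\qquad d\tilde X+d'\tilde X'=\Psi,$$
where $a,a',d,d'>0$ and, with all coefficients positive,
$$\Phi=\sum_F(\beta'_p\tilde p'+\beta''_p\tilde p'')+\sum_G\beta_p\tilde w_p,\qquad \Psi=\sum_G(\beta'_p\tilde p'+\beta''_p\tilde p'')+\sum_F\beta_p\tilde w_p.$$

Fix $p\in F$. Consider points of $\hat Q$ at which $M$ vanishes, $w_p$ is the only positive $w$, and $p''=0$. At their counterparts $\tilde p'=\tilde w_p>0$, so $\Phi/\Psi=\beta'_p/\beta_p$. One such point has $X=0<X'$ and another has $X'=0<X$. Hence $a/d=a'/d'$, and after rescaling one relation we have $\Phi=\Psi$ identically.

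Evaluate this identity at the counterparts of such points for each $p\in F\cup G$, and then do the same with $p'=0$ in place of $p''=0$. This gives $\beta'_p=\beta''_p=\beta_p$. The identity is therefore $\sum_F\beta_p\tilde p=\sum_G\beta_p\tilde p$. □

### 3.4. Recording an integer

For $c>0$, let $\Pi_c\subseteq\mathbb R^3$ be defined by $u_1\le1$, $u_2\le1$ and the five slacks
$$h_1=u_1,\quad h_2=u_3,\quad h_3=u_2+u_3-u_1,\quad h_4=u_2,\quad h_5=(c+1)u_1+cu_2-u_3.$$
These five are active at the origin. They generate a pointed cone, of which they are the extreme rays in this cyclic order. They satisfy
$$h_2+h_4=h_1+h_3,\qquad h_2+h_5=(c+1)h_1+ch_4. \tag{8}$$

We use a theorem of Sebő [16]: a three-dimensional pointed cone generated by a Hilbert basis can be partitioned into unimodular simplicial cones generated by members of that basis.

**Proposition 3.5.** (a) *The system for $\Pi_c$ is a facet system whose active sets do not depend on $c$. It is TDI when $c$ is a positive integer.*

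(b) *Let $c>3$ be real. Suppose that five integer vectors form a Hilbert basis of rank three, and that positive multiples of them satisfy* (8). *Then $c$ is an integer.*

**Proof.** (a) Over a point of the unit square, $u_3$ ranges from $\max\{0,u_1-u_2\}$ to $(c+1)u_1+cu_2$. This interval has positive length except over the origin, which gives the first assertion.

Now let $c$ and the objective be integral. If the objective coefficient of $u_3$ is nonnegative, use it as the multiplier of $h_5$. What remains is an integral objective on the unit square. If it is negative, $h_5$ can be deleted without changing the optimum, and the remaining matrix is totally unimodular.

(b) By (8), the vectors are obtained from $h_1,\dots,h_5$ by a linear isomorphism and positive scalings. Let $[i,j,k]$ be the absolute determinant of three of them with respect to the integer lattice in their span. With indices modulo 5, the numbers
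$$\chi_i=\frac{[i-1,i,i+1]\,[i,i+2,i+3]}{[i,i+1,i+2]\,[i,i+3,i+4]}$$
are unchanged by linear isomorphisms and scalings. Computing them from $h_1,\dots,h_5$ gives
$$\chi_1=\chi_4=c,\qquad\chi_2=\chi_3=\frac{c+1}{c},\qquad\chi_5=\frac{2c+1}{c^2}.$$

A partition of a convex pentagon into triangles on its own vertices consists of three triangles with a common vertex $i$. For the partition given by Sebő's theorem, both factors in the denominator of $\chi_i$ equal 1. So some $\chi_i$ is an integer. Since $1<\chi_2=\chi_3<2$ and $0<\chi_5<1$, this integer is $c$. □

### 3.5. Recording a polynomial equation

**Theorem 3.6.** *There is no algorithm that decides whether a given rational polytope is TDI-realizable.*

**Proof.** By Matiyasevich's theorem [10], no algorithm decides whether an integer polynomial $f(y_1,\dots,y_k)$ has a zero in positive integers. Given $f$, consider the equation $(2y_0-1)f=0$. Rewrite it as an equality between two nonzero polynomials with positive coefficients.

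Naming intermediate results turns this into a system $\Sigma$ of equations $x+x'=x''$ and $xx'=x''$ in positive variables, one of which is the constant 1. Include variables for $c_j=y_j+3$ and for $c_j+1$, where $0\le j\le k$. Then $\Sigma$ has the following properties.

- It has a rational solution, computed from $y_0=1/2$ and $y_1=\dots=y_k=1$.
- If $f$ has a zero in positive integers, then $\Sigma$ has an integral solution.
- If $\Sigma$ has a positive real solution with every $c_j$ integral, then $f$ has a zero in positive integers.

*The polytope.* Given a rational solution of $\Sigma$, let $Q$ be the product of $\Pi_{c_0},\dots,\Pi_{c_k}$ and a unit cube with coordinates $z,e,e'$. The set $M$ consists of $z,e,e'$ and five slacks from each $\Pi_{c_j}$.

Form an *expression* $xs$ for each variable $x$ of $\Sigma$ and each $s\in M\setminus\{z\}$. Form a further expression for each sum in the following list, in which $\parallel$ means "is a positive multiple of".

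1. $xe+xs\parallel 1e+1s$, for each variable $x$ and each $s\in M\setminus\{z,e\}$.
2. $(xe+1e')+x'e=x''e+1e'$, for each equation $x+x'=x''$.
3. $xe+x''e'\parallel 1e+x'e'$, for each equation $xx'=x''$.
4. $1h_2+1h_4=1h_1+1h_3$ and $1h_2+1h_5=(c_j+1)h_1+c_jh_4$, for the slacks of each $\Pi_{c_j}$.

Two sums joined by an equality sign count as one expression with two decompositions. All other occurrences of sums count as distinct expressions.

The diagram has a label $z$, and two labels $v$ and $z+v$ for each expression $v$. The support of a label consists of the slacks written in it, using the left side when there are two decompositions. The tests are:

- $(\{z+v\},\{z,v\})$, for each expression $v$;
- $(\{v\},\{v'\})$, for each listed relation $v\parallel v'$;
- $(\{r\},\{p,q\})$, $(\{z+r\},\{z+p,q\})$ and $(\{z+r\},\{z+q,p\})$, for each decomposition $r=p+q$.

This diagram depends only on $\Sigma$. Every rational solution of $\Sigma$ gives a solution of the diagram, and hence a polytope $\hat Q$. By Propositions 3.3 and 3.5(a), all these polytopes are combinatorially equivalent. Let $P_f$ be the one obtained from the solution with $y_0=1/2$ given above. It can be computed from $f$. We show that $P_f$ is TDI-realizable iff $f$ has a zero in positive integers.

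*From a zero to a realization.* An integral solution of $\Sigma$ gives a solution of the diagram with integer coefficients. By Propositions 3.3 and 3.5(a), the resulting facet system is TDI and has an integral matrix.

*From a realization to a zero.* Let $\tilde P$ have a TDI facet system with an integral matrix, equivalent to that of $P_f$. Take the functions given by Proposition 3.4. By the first kind of test, each expression $v$ has a positive multiple $v^*$ of its function such that the function of the label $z+v$ is a positive multiple of $\tilde z+v^*$.

Each $(xs)^*$ is a positive multiple of $\tilde s$. The tests $(\{r\},\{p,q\})$ then show that every $v^*$ lies in the span of $\tilde M\setminus\{\tilde z\}$. This span does not contain $\tilde z$, because at some point $z$ is the only positive member of $M$.

For a decomposition $r=p+q$, comparing coefficients of $\tilde z$ in its other two tests gives
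$$r^*=p^*+\lambda q^*=\lambda'p^*+q^*$$
for some $\lambda,\lambda'$. So $r^*=p^*+q^*$ provided that $p^*$ and $q^*$ are independent. They are independent when $p$ and $q$ are multiples of distinct slacks. This covers every sum except the outer one on the left of item 2. There $p^*$ is a positive combination of $\tilde e$ and $\tilde e'$, while $q^*$ is a multiple of $\tilde e$, so they are again independent. Hence all of items 1–4 hold for the starred functions.

Write $s^*=(1s)^*$, and define $x^*>0$ by $(xe)^*=x^*e^*$. Item 1 gives $(xs)^*=x^*s^*$ for every $s$. Items 2 and 3 then show that the numbers $x^*$ solve $\Sigma$. In particular $c_j^*=y_j^*+3>3$.

By Proposition 3.3, the five slacks $h_1,\dots,h_5$ of each factor $\Pi_{c_j}$ form an active set, which has rank three. By Lemma 1.1, the corresponding rows of $\tilde P$ form a Hilbert basis. By item 4, positive multiples of them satisfy (8) with $c=c_j^*$. Proposition 3.5(b) shows that every $c_j^*$ is an integer. So $f$ has a zero in positive integers. □

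Total dual integrality of a given system is decidable. It follows that, without the assumption of simplicity, no computable function of $m$ can serve as the bound in Theorem 2.4. It also follows that the least size of a Schrijver system, over all full dimensional rational polytopes combinatorially equivalent to a given one, is not computable.
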